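# Generalization Bounds for Meta-Learning with Arbitrarily Long Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many tasks are needed to learn an initialization for gradient descent. Known uniform bounds deteriorate with the dimension or with the length of adaptation. For softmax models that are affine in their parameters and adapted with the cross-entropy loss, we prove that neither dependence is necessary. With $l$ tasks and $k$ classes, every initialization within distance $r$ of a reference point has generalization gap $O(r\sqrt{\ln(kl)/l})$. The constant is independent of the number of gradient steps, the number of shots, and the dimension, and the rate is optimal up to the logarithm. The proof applies PAC-Bayes to a renormalized complex extension of the base learner. Two examples show that the usual explanations do not suffice. With $T$ steps, PAC-Bayes over real initializations can require $\Omega(\sqrt T)$ tasks for any prior. With the smoothed hinge loss, for which gradient descent is also uniformly stable, an initialization of norm $T^{o(1)}$ can memorize $T$ tasks.

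## 1 Introduction

Gradient-based meta-learning, as in MAML [1], uses past tasks to choose the point from which gradient descent starts on a new task. Without adaptation, this is ordinary supervised learning, and a linear classifier of norm $r$ is learned to accuracy $\epsilon$ from about $r^2/\epsilon^2$ tasks in any dimension. With $T$ adaptation steps, the map from initialization to prediction is a nonlinear circuit of depth $T$. Its capacity could be much larger.

Farid and Majumdar [2] gave a guarantee, PAC-BUS, that combines uniform stability of the base learner with a PAC-Bayes bound over initializations. It favors quick adaptation and certifies a randomly drawn initialization. They report that it becomes vacuous on large models, partly because the KL term grows with the dimension. Evaluating on held-out samples removes the stability term, but a dependence on $T$ remains. The noise in the initialization biases every gradient step, so a long adaptation can force a narrow posterior and a large KL term.

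We show that this dependence is an artifact for softmax regression, the model in their Mini-Wiki experiment. However long the base learner runs, its initialization generalizes like a single linear classifier, up to a logarithm of the numbers of tasks and classes.

The main idea is that the accumulated bias, although unbounded, can be made *almost the same for every initialization*. We perturb the initialization with complex Gaussian noise and extend the softmax to complex logits so that gradient steps remain nonexpansive. We then compute the bias at the reference point and subtract it. The remaining bias is controlled by the energy dissipated between two trajectories, which is at most a constant times their initial squared distance. The modified learner is a proof device: the bound applies to ordinary gradient descent from a deterministic initialization.

**Contributions.** First, we prove a generalization bound that is free of the number of steps, the number of shots, and the dimension (Theorem 2). It determines the minimax number of tasks up to a logarithm (Corollary 1). Second, we give an improper meta-learner that competes with the global optimum of the non-convex MAML objective, at polynomial cost for fixed $r$ (Corollary 2). Third, we show that no prior over real initializations yields such a bound (Theorem 4). Fourth, we show that convexity, smoothness, and uniform stability do not imply it, even when samples are i.i.d. within each task (Theorem 5).

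## 2 Problem formulation

**Samples and hypotheses.** A sample $z=(X,b,y)$ consists of a matrix $X\in\mathbb R^{k\times d}$ with $\|X\|_{\rm op}\le1$, an offset $b\in\mathbb R^k$, and a label $y\in\{1,\dots,k\}$, where $k\ge2$. Parameters $w\in\mathbb R^d$ predict the distribution $p(Xw+b)$, where $p$ is the softmax. This covers softmax regression on any features of norm at most one. It also covers linearized networks, with $b$ the pretrained logits and $X$ the normalized Jacobian.

**Base learner.** Given training samples $z_1,\dots,z_m$ and an initialization $w_0=\theta$, the base learner takes $T$ gradient steps on the cross-entropy loss:
$$
w_{t+1}=w_t-\sum_{j=1}^m\alpha_{tj}X_j^\top\big(p(X_jw_t+b_j)-e_{y_j}\big),\qquad \alpha_{tj}\ge0,\quad \sum_j\alpha_{tj}\le\tfrac14. \tag{1}
$$
The weights $\alpha_{tj}$ do not depend on $\theta$. Full-batch, mini-batch, and stochastic gradient descent are special cases.

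**Losses.** We score the adapted parameters by a bounded loss $\lambda_y(Xw_T+b)$.

**Assumption 1.** Each $\lambda_y$ is real on $\mathbb R^k$ and extends holomorphically to the tube $\{u\in\mathbb C^k:\|\mathrm{Im}\,u\|_\infty<\pi/4\}$, where $|\lambda_y|\le2$ and $0\le\mathrm{Re}\,\lambda_y\le1$.

On this tube, $p_y=1/(1+\sum_{c\ne y}e^{u_c-u_y})$ lies in the disc with diameter $[0,1]$. Hence the assumption holds for the error probability $1-p_y$. It also holds for the bounded cross-entropy $-\ln(p_0+(1-p_0)p_y)/\ln(1/p_0)$ with $0<p_0\le1/e$.

**Meta-learning.** An *episode* $\tau$ consists of a training set, the weights in (1), and a finite nonempty evaluation set. Let $f(\theta,\tau)$ be the average evaluation loss after adaptation from $\theta$. We observe i.i.d. episodes $\tau_1,\dots,\tau_l$ from an unknown environment and write
$$
\mathcal L(\theta)=\mathbb E_\tau f(\theta,\tau),\qquad \widehat{\mathcal L}(\theta)=\frac1l\sum_{i=1}^lf(\theta,\tau_i).
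$$
We assume nothing about the joint law within an episode, and $m$ and $T$ may be random and unbounded. The standard model, in which both sets are drawn i.i.d. from a random task, is included. We fix a data-independent reference point $\theta_0$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Related work

**Bounds for learned initializations.** PAC-Bayes bounds for meta-learning [2, 3, 4, 5] concern randomized hypotheses or initializations. Abbas et al. [6] derandomize PAC-BUS using the worst loss in a neighborhood. Regret-based guarantees [7, 8] are dimension-free, but they compete with an upper bound on the adapted risk and leave a gap as $l\to\infty$. Stability analyses treat one-step MAML on strongly convex losses [9] or a particular outer optimizer [10]. For piecewise-polynomial objectives, Sharma bounds the pseudo-dimension of tuning the initialization by $\widetilde O(dT)$ and gives a matching lower bound [11, 12]. We know of no earlier uniform bound for cross-entropy adaptation that is free of $T$, $m$, and $d$.

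**Derandomization.** Margin and smoothness arguments [13, 14, 15] transfer PAC-Bayes bounds to deterministic predictors, at a cost that depends on their sensitivity to noise. Closest to our approach, Daniely and Granot [16] use nearly optimal unbiased descriptions of analytic networks of constant depth. Here the depth is unbounded. Shalev-Shwartz et al. [17] learn sigmoid classifiers improperly in polynomial time for fixed norm, which corresponds to the binary case of Corollary 2 without adaptation.

**Borrowed tools.** Cancelling Gaussian bias with imaginary noise goes back to Stefanski [18], and subtracting counterterms is standard in renormalization. We also use the nonexpansiveness of gradient steps [19], the self-concordance of the logistic loss [20], and the Bombieri norm [21]. Theorem 5 uses local decoding of Reed–Muller codes [22]. Briët et al. [23] connected such codes to failures of uniform convergence in a different setting.

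## 4 Generalization bound for arbitrarily long adaptation

### 4.1 Preliminaries: two inequalities

**Theorem 1 (PAC-Bayes bound [24]).** *Let $F(\omega,\tau)\in[0,1]$, let $P$ be a data-independent prior over $\omega$, and let $l\ge8$. With probability at least $1-\delta$, all distributions $Q$ satisfy*
$$
\mathrm{kl}\Big(\frac1l\sum_i\mathbb E_QF(\omega,\tau_i)\,\Big\|\,\mathbb E_\tau\mathbb E_QF(\omega,\tau)\Big)\le\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt l/\delta)}{l},
$$
*where $\mathrm{kl}$ is the binary relative entropy.*

The second inequality records the energy that a gradient step dissipates. Vector entries may lie in any real Hilbert space. Complex spaces carry the real part of their Hermitian inner product. Call a real-linear operator $D$ *admissible* if $\|Dv\|^2\le2\langle v,Dv\rangle$ for all $v$, or equivalently if $\|I-D\|\le1$.

**Lemma 1 (Energy inequality).** *Let $v^+=v-\sum_j\alpha_{tj}X_j^\top(D_jX_jv+\eta_j)$ with each $D_j$ admissible, and let $q_j=\langle X_jv,D_jX_jv\rangle$. Then*
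$$
\|v^+\|^2\le\|v\|^2+\sum_j\alpha_{tj}\Big(-q_j+2|\langle X_jv,\eta_j\rangle|+\tfrac12\|\eta_j\|^2\Big).
$$

*Proof.* Expand the square. By Cauchy–Schwarz, the quadratic term is at most $\frac14\sum_j\alpha_{tj}\|D_jX_jv+\eta_j\|^2\le\sum_j\alpha_{tj}(q_j+\frac12\|\eta_j\|^2)$. ∎

### 4.2 Meta-learning bound

**Theorem 2 (Generalization for any number of steps).** *Under Assumption 1, for every environment and $l\ge8$, the following holds with probability at least $1-\delta$, simultaneously for all $\theta\in\mathbb R^d$:*
$$
|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)|\le\sqrt{\widehat{\mathcal L}(\theta)\,B(\theta)}+B(\theta),\qquad B(\theta)=C\,\frac{(1+\|\theta-\theta_0\|^2)\ln(kl)+\ln(1/\delta)}{l}.
$$

The proof uses a modified base learner. Appendix A.1 constructs a map $\mathcal G:\mathbb C^k\to\mathbb C^k$ that equals the softmax near $\mathbb R^k$ and has an admissible derivative everywhere. Let $\Psi_t:\mathbb C^d\to\mathbb C^d$ be step (1) with $\mathcal G$ in place of $p$. By Lemma 1, it is nonexpansive.

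Let $\xi\in\mathbb C^d$ have independent $\mathcal N(0,\sigma^2I)$ real and imaginary parts. The *renormalized learner* is
$$
W_0(\omega)=\omega,\qquad W_{t+1}(\omega)=\Psi_t(W_t(\omega))+\gamma_t,\qquad \gamma_t=w_{t+1}(\theta_0)-\mathbb E_\xi\Psi_t(W_t(\theta_0+\xi)). \tag{2}
$$
The counterterms $\gamma_t$ depend on the episode and on $\theta_0$, but not on the learned initialization.

For an evaluation sample, put $U=XW_T(\omega)+b$. Assign the loss $\mathrm{Re}\,\lambda_y(U)$ if $\|\mathrm{Im}\,U\|_\infty\le1/20$, and any measurably chosen value in $[0,1]$ otherwise. Let $F(\omega,\tau)$ be the average over the evaluation set.

**Theorem 3 (Nearly unbiased simulation).** *There is an absolute constant $c_0>0$ such that, for every integer $K\ge\log_2k$ and $\sigma^2=c_0/K$, every episode $\tau$ and every $\theta\in\mathbb R^d$ satisfy*
$$
|\mathbb E_\xi F(\theta+\xi,\tau)-f(\theta,\tau)|\le C\,(1+\|\theta-\theta_0\|)\,2^{-K/2}.
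$$

This is the main technical result, and it is proved in Appendices A.1–A.3.

*Proof of Theorem 2.* Let $r=\|\theta-\theta_0\|$. We may assume $r\le\sqrt l$, since otherwise $B(\theta)\ge1$.

**Step 1.** Take $K=\lceil3\log_2(kl)\rceil$. Apply Theorem 1 to $F$, with $P$ the law of $\theta_0+\xi$ and $Q$ the law of $\theta+\xi$. Then $\mathrm{KL}(Q\|P)=r^2K/(2c_0)$.

**Step 2.** By Theorem 3, the two arguments of $\mathrm{kl}$ are within $C/l$ of $\widehat{\mathcal L}(\theta)$ and $\mathcal L(\theta)$, respectively.

**Step 3.** Since $\mathrm{kl}(x\|x')\ge(x-x')^2/(2\max\{x,x'\})$, the inequality $\mathrm{kl}(x\|x')\le\epsilon$ implies $|x-x'|\le\sqrt{2x\epsilon}+2\epsilon$. The theorem follows. ∎

Without validation data, take the evaluation set to be the training set. For i.i.d. tasks, adding the stability constant as in [2, Theorem 1] then bounds the test loss. This gives PAC-BUS for a deterministic initialization, with the KL term replaced by $C(1+\|\theta-\theta_0\|^2)\ln(kl)$.

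### 4.3 Algorithms

For $r\ge1$, let $\mathcal L_r^*=\min_{\|\theta-\theta_0\|\le r}\mathcal L(\theta)$. Both corollaries are proved in Appendix A.4.

**Corollary 1 (Optimal number of tasks).** *With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\widehat{\mathcal L}$ over this ball satisfies*
$$
\mathcal L(\hat\theta)\le\mathcal L_r^*+C\sqrt{\frac{r^2\ln(kl)+\ln(1/\delta)}{l}}.
$$
*Conversely, let $k=2$, $d\ge r^2$, and $\lambda_y=1-p_y$. Every meta-learner, even one that may output an arbitrary base learner, has expected excess risk at least $\min\{1,r/\sqrt l\}/C$ in some environment.*

The objective $\widehat{\mathcal L}$ is non-convex, but we can avoid minimizing it.

**Algorithm 1 (Random search).**
1. Draw $\omega_1,\dots,\omega_N$ independently from the law of $\theta_0+\xi$.
2. Associate with each $\omega_i$ the base learner (2), which predicts the probability vector $\mathrm{Re}\,\mathcal G(XW_T(\omega_i)+b)$. Estimate its counterterms by sampling.
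3. Return the learner with the lowest average loss on the $l$ episodes.

**Corollary 2 (Competing with the global optimum).** *Let $\lambda_y=1-p_y$ and $0<\epsilon\le1/2$. For suitable $K=O(\ln(kr/\epsilon))$ and $N=(kr/\epsilon)^{O(r^2)}$, and for $l\ge Cr^2\ln(kr/\epsilon)/\epsilon^2$, Algorithm 1 has risk at most $\mathcal L_r^*+5\epsilon$ with probability at least $0.9$. Each adaptation uses $\mathrm{poly}(d,k,m,T,1/\epsilon)$ arithmetic operations, Gaussian draws, and evaluations of $\mathcal G$.*

## 5 Examples

Both examples have $k=2$, $\theta_0=0$, and $\lambda_y=1-p_y$. After absorbing the label into the sign, a sample has margin $M=\langle x,w\rangle+b$ with $\|x\|\le1$. Its evaluation loss is $1/(1+e^M)$.

### 5.1 Example: priors over real initializations

**Theorem 4.** *For all large $T$ and every prior $P$ on $\mathbb R^T$, there is an environment with $d=m=T$ such that:*

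1. *some $\theta$ of norm $256$ has $\mathcal L(\theta)\le0.01$;*
2. *every $Q$ with $\mathbb E_{\theta\sim Q}\mathcal L(\theta)\le1/4$ has $\mathrm{KL}(Q\|P)\ge4\sqrt T-1$.*

Thus Theorem 1, applied to the original base learner, needs $\Omega(\sqrt T)$ tasks to certify risk $1/4$. Theorem 2 needs a constant number. The construction uses different distributions for training and evaluation samples.

*Proof.* For $v\in\{\pm1\}^T$, take two equally likely episodes. The first has zero training features and evaluation feature $v/\sqrt T$. The second has evaluation feature $-v/\sqrt T$ and makes one pass, with step size $1/4$, over the features $v_je_j$ with offset $\ln3$. In the second episode,
$$
v_jw_{T,j}=v_j\theta_j+\tfrac1{16}-\tfrac14h(v_j\theta_j),\qquad h(s)=\frac14-\frac1{1+3e^s}.
$$
Choose the evaluation offsets so that both margins equal $5$ at $\theta=256v/\sqrt T$. This gives the first claim. Since $h(0)=0$ and $h'(0)=3/16$, we have $\frac14\sqrt T\,h(256/\sqrt T)\to12$. For large $T$, the two margins at any $\theta$ therefore satisfy
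$$
M_1+M_2\le-1+\frac1{4\sqrt T}\sum_jh(v_j\theta_j).
$$
Risk below $1/2$ requires $M_1+M_2>0$, and hence $\sum_jh(v_j\theta_j)>4\sqrt T$.

With $u=\tanh(s/2)$, we have $h(\pm s)=-A\pm A'$, where $A=\frac{3u^2}{4(4-u^2)}$ and $A'=\frac{3u}{2(4-u^2)}$. Since $A'^2\le A$, the average of $e^{2h(\pm s)}$ is $e^{-2A}\cosh(2A')\le1$. For uniform $v$, each fixed $\theta$ thus has risk below $1/2$ with probability at most $e^{-8\sqrt T}$.

Consequently, some $v$ has $P(\mathcal L<1/2)\le e^{-8\sqrt T}$. A posterior of risk at most $1/4$ gives this set mass at least $1/2$. Data processing yields $\mathrm{KL}(Q\|P)\ge4\sqrt T-\ln2$. ∎

### 5.2 Example: memorization with the smoothed hinge loss

Keep the evaluation loss, but adapt by $T$ full-batch steps of size $1/4$ on the smoothed hinge loss $\phi(M)$. Its derivative is $-1$ for $M\le0$, is $M-1$ on $[0,1]$, and is $0$ for $M\ge1$. This loss is convex, Lipschitz, and smooth, so the base learner has uniform stability $O(T/m)$, just as for cross-entropy [2, 19].

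**Theorem 5.** *For all large $T$, there are a radius $r=\exp(O(\sqrt{\ln T\ln\ln T}))$ and a distribution over tasks with the following property. Each episode has $m=T^4$ training samples and one evaluation sample, drawn i.i.d. from its task, with zero offsets. For every $l\le T$, with probability at least $0.9$, some $\theta$ satisfies*
$$
\|\theta\|\le r,\qquad\widehat{\mathcal L}(\theta)\le0.01,\qquad\mathcal L(\theta)\ge0.49.
$$
*Conversely, at this radius, $T^{1+o(1)}$ tasks suffice in every environment for any fixed uniform accuracy and confidence.*

The proof is in Appendix A.5. The initialization stores a locally decodable code, and gradient descent decodes it. With cross-entropy adaptation on the same tasks, Theorem 2 shows that $T^{o(1)}$ tasks already prevent overfitting.

## 6 Conclusion and discussion

For affine softmax models adapted with cross-entropy, the worst-case number of tasks needed to learn an initialization is $r^2/\epsilon^2$ up to a logarithm, regardless of the length of adaptation. For the smoothed hinge loss, the number needed to prevent overfitting can grow linearly with that length. Whether fast adaptation matters at the meta level therefore depends on the inner loss in a way that uniform stability does not detect.

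The results have several limits. Our constants are large, so Theorem 2 gives a rate and is not yet a practical certificate. We require affine logits and a bounded evaluation loss, and we omit the projections used in [2]. The step size is a constant factor below the usual stability threshold. We also do not know whether the factor $\ln(kl)$ is necessary.

## A Appendix

### A.1 Extending the softmax

Let $\pi$ be a positive probability vector. For vectors $v,\eta$ with $k$ entries in a Hilbert space and $\sum_c\eta_c=0$, define
$$
|v|_\pi^2=\min_\nu\sum_c\pi_c\|v_c-\nu\|^2=\tfrac12\sum_{c,c'}\pi_c\pi_{c'}\|v_c-v_{c'}\|^2,\qquad|\eta|_{\pi*}^2=\sum_c\frac{\|\eta_c\|^2}{\pi_c}.
$$
These are dual to each other, and $\|\eta\|\le|\eta|_{\pi*}$. The Jacobian of the softmax is the symmetric matrix $H(u)$ given by
$$
(H(u)v)_c=\sum_{c'}p_c(u)p_{c'}(u)(v_c-v_{c'}). \tag{3}
$$
For real $g$ and $\pi=p(g)$, we have $\langle v,H(g)v\rangle=|v|_\pi^2$ and $|H(g)v|_{\pi*}=|v|_\pi$. For a real-linear $D$, let $D^\top$ be its transpose with respect to the bilinear form $\mathrm{Re}\,v^\top v'$.

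**Lemma 2.** *There is a map $\mathcal G:\mathbb C^k\to\mathbb C^k$, continuously differentiable in the real sense, with $\sum_c\mathcal G_c=1$, $\mathrm{Re}\,\mathcal G_c>0$, and $\mathcal G(\bar u)=\overline{\mathcal G(u)}$. It equals $p$ when $\|\mathrm{Im}\,u\|_\infty<1/16$. Its derivative $D$ at any $u$ is admissible. Moreover, for every $g\in\mathbb R^k$, with $\pi=p(g)$ and $Z=\|u-g\|_\infty$,*
$$
|v|_\pi^2\le2e^{6Z}\langle v,Dv\rangle,\qquad|Dv|_{\pi*}\le8e^{18Z}|v|_\pi. \tag{4}
$$
*The operator $D^\top$ is also admissible and satisfies (4).*

*Proof.* Fix a continuous even function $\varsigma:\mathbb R\to[-1,1]$ that equals $-1$ on $[-1/8,1/8]$ and $+1$ outside $(-1/4,1/4)$. Solve
$$
\mathsf s'=\mathsf c,\qquad\mathsf c'=\varsigma\,\mathsf s,\qquad\mathsf c(0)=1,\quad\mathsf s(0)=0.
$$
Then $\mathsf c$ is even and $\mathsf s$ is odd. Grönwall's inequality gives $|\mathsf c(y)-1|+|\mathsf s(y)|\le e^{|y|}-1$. For $|y|\ge1/4$ we have $(\mathsf c\pm\mathsf s)'=\pm(\mathsf c\pm\mathsf s)$. Together these give, for all $y$,
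$$
\tfrac12e^{-|y|}\le\mathsf c(y)-|\mathsf s(y)|\le\mathsf c(y)+|\mathsf s(y)|\le e^{|y|}. \tag{5}
$$
Put $\mathcal E(x+\mathrm iy)=e^x(\mathsf c(y)+\mathrm i\,\mathsf s(y))$, which is the exponential for $|y|\le1/8$. Its real derivative is
$$
e^x\begin{pmatrix}\mathsf c&\varsigma\mathsf s\\\mathsf s&\mathsf c\end{pmatrix}=(\mathrm{Re}\,\mathcal E)(I+N),\qquad\|N\|\le|\mathsf s|/\mathsf c<1. \tag{6}
$$

For $u_c=x_c+\mathrm iy_c$, there is a unique $\zeta\in\mathbb C$ with $\sum_c\mathcal E(u_c-\zeta)=1$. Indeed, $\mathsf s'>0$, so $\sum_ce^{x_c}\mathsf s(y_c-\mathrm{Im}\,\zeta)=0$ has a unique root, which lies between $\min y_c$ and $\max y_c$. The real part of $\zeta$ then normalizes the sum. By the implicit function theorem, $\zeta$ is continuously differentiable. Define $\mathcal G_c(u)=\mathcal E(u_c-\zeta)$. The claims about its values follow.

Let $E_c$ be the derivative of $\mathcal E$ at $u_c-\zeta$, and let $\nu$ be the derivative of $\zeta$ in direction $v$. Then $(Dv)_c=E_c(v_c-\nu)$. These entries sum to zero, so
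$$
\langle v,Dv\rangle=\sum_c\langle v_c-\nu,E_c(v_c-\nu)\rangle.
$$
By (6) and $0<\mathrm{Re}\,\mathcal G_c\le1$, each $E_c$ is admissible. Hence so is $D$.

We have $|y_c-\mathrm{Im}\,\zeta|\le2Z$, so (5) gives $e^{x_c-\mathrm{Re}\,\zeta}/\pi_c\in[e^{-4Z},2e^{4Z}]$. Therefore $\langle h,E_ch\rangle\ge\frac12e^{-6Z}\pi_c|h|^2$ and $\|E_c\|\le2e^{6Z}\pi_c$. With $M^2=\sum_c\pi_c|v_c-\nu|^2\ge|v|_\pi^2$, we obtain
$$
\langle v,Dv\rangle\ge\tfrac12e^{-6Z}M^2,\qquad|\langle v',Dv\rangle|\le2e^{6Z}|v'|_\pi M.
$$
Taking $v'=v$ gives $M\le4e^{12Z}|v|_\pi$, which proves (4). The claims for $D^\top$ follow from $\langle v',D^\top v\rangle=\langle\bar v,D\bar v'\rangle$. ∎

### A.2 Truncated polynomials

Let $\mathcal P$ be the algebra of complex polynomials in $d$ variables in which terms of degree above $K$ are discarded. Write $f=\sum_{n\le K}f_n$ for the homogeneous parts. Let $[f_n]$ be the Hilbert–Schmidt norm of the symmetric coefficient tensor of $f_n$. With $\rho=1/100$, define
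$$
\|f\|^2=\sum_n\rho^{2n}[f_n]^2,\qquad\|f\|_1=\sum_n\rho^n[f_n].
$$
The first norm makes $\mathcal P$ a Hilbert space. Symmetrization is an orthogonal projection, so $[f_ng_{n'}]\le[f_n][g_{n'}]$. Also $\sum_i[\partial_if_n]^2=n^2[f_n]^2$. Young's inequality and Cauchy–Schwarz, with $\sum n^{-2}<4$, give
$$
\|fg\|_1\le\|f\|_1\|g\|_1,\qquad\|fg\|\le\|f\|_1\|g\|,\qquad\|f-f(0)\|_1\le2\rho\|\nabla f\|. \tag{7}
$$

Distinct monomials in the complex Gaussian $\xi$ are orthogonal. Hence $\mathbb Ef(\xi)=f(0)$ and $\mathbb E|f_n(\xi)|^2=n!(2\sigma^2)^n[f_n]^2$. Applying this identity to the untruncated power $f_n^q$ gives
$$
\mathbb E|f_n(\xi)|^{2q}\le(2\sigma^2nq)^{nq}[f_n]^{2q}. \tag{8}
$$

Call $f$ *tame at $\xi$* if $|f_n(\xi)|\le(\rho/4)^n[f_n]$ for $1\le n\le K$. Markov's inequality and (8) with $q=\lceil K/n\rceil$ bound the probability of failure by $K(64c_0/\rho^2)^K$. Using also (8) with $q=1,2$, we find for sufficiently small $c_0$ that
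$$
\Pr(f\text{ is not tame})\le2^{-9K},\qquad\|f(\xi)\|_{L^4}\le2\|f\|,\qquad\|f_K(\xi)\|_{L^2}\le2^{-K}\|f\|. \tag{9}
$$
If $f$ is tame at $\xi$, then for all complex $|\zeta|\le2$,
$$
|f(\zeta\xi)|\le2\|f\|,\qquad|f(\zeta\xi)-f(0)|\le\|f-f(0)\|_1. \tag{10}
$$

### A.3 Proof of Theorem 3

Absorbing $X\theta_0$ into the offsets, assume $\theta_0=0$, and put $r=\|\theta\|$. The constants below are uniform over all sufficiently small $c_0$, whose value is fixed in Step 4.

**Step 1: the mean trajectory.** For $s\in[0,1]$, write $W_t=W_t(s\theta+\xi)$ and $\mu_t(s)=\mathbb EW_t$. Conjugation symmetry shows by induction that $\gamma_t$ and $\mu_t$ are real. For each pair $a=(t,j)$, write $X_a=X_j$ and define
$$
U_a=X_jW_t+b_j,\quad g_a=\mathbb EU_a,\quad\pi_a=p(g_a),\quad Z_a=\|U_a-g_a\|_\infty,\quad\kappa_a(s)=\mathbb E\mathcal G(U_a)-\pi_a.
$$
Let $D_a$ be the derivative of $\mathcal G$ at $U_a$, and let $H_a=H(g_a)$. Write $|\cdot|_a$ and $|\cdot|_{a*}$ for the norms associated with $\pi_a$.

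By (2), $\mu_t(0)=w_t(0)$, which forces $\gamma_t=\sum_j\alpha_{tj}X_j^\top\kappa_{tj}(0)$. Therefore, at $s=1$,
$$
\mu_{t+1}=\mu_t-\sum_j\alpha_{tj}X_j^\top\big(p(X_j\mu_t+b_j)-e_{y_j}+\kappa_{tj}(1)-\kappa_{tj}(0)\big). \tag{11}
$$
Only the change in the bias enters. Steps 2–5 bound its derivative at a fixed $s$.

Each $W_t$ is 1-Lipschitz in $\xi$, so Gaussian concentration gives $\Pr(Z_a>x)\le4ke^{-x^2/(4\sigma^2)}$. Since $k\le2^K$, for small $c_0$,
$$
\Pr(Z_a>1/20)\le2^{-8K},\qquad\Pr(Z_a>x)\le e^{-x^2}\quad(x\ge1). \tag{12}
$$
In particular, each fixed exponential moment of $Z_a$ is bounded by an absolute constant.

**Step 2: the Taylor trajectory.** Consider the holomorphic germs at $\xi=0$ obtained by running (1) from $s\theta+\xi$. After each step, add a constant so that the value at $\xi=0$ is $\mu_{t+1}$. Let $\mathbf w_t\in\mathcal P^d$ be their truncations, and put
$$
\mathbf g_a=X_j\mathbf w_t+b_j,\qquad\mathbf H_a=H(\mathbf g_a),\qquad\mathbf J_t=I-\sum_j\alpha_{tj}X_j^\top\mathbf H_{tj}X_j.
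$$
All operations on bold symbols take place in $\mathcal P$. We claim that, for $x\in\mathbb C^d$ and $\mathbf v\in\mathcal P^k$,
$$
\|x^\top(\mathbf w_t-\mu_t)\|_1\le2\rho\|x\|,\qquad|(\mathbf H_a-H_a)\mathbf v|_{a*}\le0.15\,|\mathbf v|_a. \tag{13}
$$
The second inequality gives $\langle\mathbf v,\mathbf H_a\mathbf v\rangle\ge0.85|\mathbf v|_a^2$ and $\|\mathbf H_a\mathbf v\|\le1.15|\mathbf v|_a$. Thus it makes $\mathbf H_a$ admissible.

Suppose that (13) holds before time $t$. By Lemma 1, $\|\mathbf J_0\cdots\mathbf J_{t-1}x\|\le\|x\|$. By the chain rule, $\nabla(x^\top\mathbf w_t)$ is this vector with its degree-$K$ part removed. Now (7) gives the first inequality at time $t$.

For the second, drop the index $a$ and set $\varphi_{cc'}(u)=p_c(u)p_{c'}(u)/(\pi_c\pi_{c'})$. We have
$$
\frac{p_c(\mathbf g)}{\pi_c}=\frac{e^{\mathbf g_c-g_c}}{\sum_{c'}\pi_{c'}e^{\mathbf g_{c'}-g_{c'}}}.
$$
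The exponential and geometric series, together with $\varphi_{cc'}(g)=1$, give
$$
\|\varphi_{cc'}(\mathbf g)-1\|_1\le\Big(\frac{e^{2\rho}}{2-e^{2\rho}}\Big)^2-1\le0.1.
$$
By (3), (7), and Jensen's inequality, $|(\mathbf H-H)\mathbf v|_{a*}^2\le0.01\sum_{c,c'}\pi_c\pi_{c'}\|\mathbf v_c-\mathbf v_{c'}\|^2=0.02|\mathbf v|_a^2$. This completes the induction.

**Step 3: comparison at one sample.** Define the finite quantity
$$
\Delta=\max_{t\le T}\ \sup_{x\in\mathbb C^d,\ \|x\|\le1}\big\|x^\top(W_t-\mathbf w_t(\xi))\big\|_{L^2}.
$$
Fix $\mathbf v\in\mathcal P^k$ and $D\in\{D_a,D_a^\top\}$, and put $\eta=D\,\mathbf v(\xi)-(\mathbf H_a\mathbf v)(\xi)$. For each fixed constant $C'\ge0$, we claim
$$
\mathbb E\big[e^{C'Z_a}|\eta|_{a*}^2\big]\le C(\Delta+2^{-K})^2|\mathbf v|_a^2. \tag{14}
$$

Let $A$ be the event that $Z_a\le1/20$ and all $k$ entries of $\mathbf g_a$ are tame. By (9) and (12), $\Pr(A^c)\le2\cdot2^{-8K}$. By (4),
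$$
|\eta|_{a*}\le8e^{18Z_a}|\mathbf v(\xi)|_a+|(\mathbf H_a\mathbf v)(\xi)|_{a*}.
$$
By (9), (13), and Minkowski's inequality, $|\mathbf v(\xi)|_a$ and $|(\mathbf H_a\mathbf v)(\xi)|_{a*}$ both have $L^4$ norm at most $C|\mathbf v|_a$. Hölder's inequality bounds the contribution of $A^c$ to (14) by $C\Pr(A^c)^{1/4}|\mathbf v|_a^2\le C4^{-K}|\mathbf v|_a^2$.

On $A$, we have $D=H(U_a)$, and the exponential factor is bounded. For a pair $c,c'$, abbreviate $f=\mathbf v_c-\mathbf v_{c'}$ and $\varphi=\varphi_{cc'}$, and let
$$
\eta_{cc'}=\varphi(U_a)f(\xi)-(\varphi(\mathbf g_a)f)(\xi).
$$
By (3) and Jensen's inequality, $|\eta|_{a*}^2\le\sum_{c,c'}\pi_c\pi_{c'}|\eta_{cc'}|^2$. It suffices to prove $\mathbb E[1_A|\eta_{cc'}|^2]\le C(\Delta+2^{-K})^2\|f\|^2$. The event that $f$ is not tame contributes at most $C4^{-K}\|f\|^2$, by (9) and Cauchy–Schwarz.

Suppose that $A$ holds and $f$ is tame. On the polydisc $\|u-g_a\|_\infty\le1/20$, direct differentiation gives
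$$
|\varphi|\le C,\qquad|\partial_i\varphi|\le C(1_{i=c}+1_{i=c'}+\pi_i).
$$
By (10) and (13), the function $\zeta\mapsto\varphi(\mathbf g_a(\zeta\xi))f(\zeta\xi)$ is holomorphic and bounded by $C\|f\|$ on $|\zeta|\le2$. Its degree-$K$ Taylor polynomial, evaluated at $1$, is $(\varphi(\mathbf g_a)f)(\xi)$. Cauchy's estimates therefore give
$$
|\eta_{cc'}|\le C\|f\|\Big(2^{-K}+d_c+d_{c'}+\sum_i\pi_id_i\Big),\qquad d_i=|(U_a-\mathbf g_a(\xi))_i|.
$$
Each $d_i$ has $L^2$ norm at most $\Delta$. This proves (14).

**Step 4: comparison of the trajectories.** Let $J_t=I-\sum_j\alpha_{tj}X_j^\top D_{tj}X_j$. Fix $x\in\mathbb C^d$, and define
$$
V_t=J_{t-1}\cdots J_0x,\qquad\mathbf v_t=\mathbf J_{t-1}\cdots\mathbf J_0x,\qquad R_t=V_t-\mathbf v_t(\xi).
$$
Lemma 1 in $\mathcal P^d$ and (13) give $\sum_a\alpha_a|X_a\mathbf v_t|_a^2\le2\|x\|^2$, where the sum is over all $a=(t,j)$. This estimate removes the dependence on $T$ and $m$.

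The difference satisfies $R_0=0$ and
$$
R_{t+1}=R_t-\sum_j\alpha_{tj}X_j^\top(D_{tj}X_jR_t+\eta_{tj}),
$$
where $\eta_a$ is the error of Step 3 for the vector $X_a\mathbf v_t$. Put $q_a=\langle X_aR_t,D_aX_aR_t\rangle$. By (4), $2|\langle X_aR_t,\eta_a\rangle|\le\frac12q_a+Ce^{6Z_a}|\eta_a|_{a*}^2$. Summing Lemma 1 and using (14), we obtain
$$
\max_t\mathbb E\|R_t\|^2+\sum_a\alpha_a\,\mathbb E\big[q_a+|\eta_a|_{a*}^2\big]\le C(\Delta+2^{-K})^2\|x\|^2. \tag{15}
$$
This argument does not depend on the order of the factors, and it allows $D_a^\top$ in place of $D_a$. Hence it also gives
$$
\mathbb E\big\|J_0^\top\cdots J_{t-1}^\top x-(\mathbf J_0\cdots\mathbf J_{t-1}x)(\xi)\big\|^2\le C(\Delta+2^{-K})^2\|x\|^2. \tag{16}
$$

Let $\|x\|\le1$. The function $\mathrm{Re}\,x^\top(W_t-\mathbf w_t(\xi))$ has mean zero. Its derivative in a direction $h\in\mathbb C^d$ is
$$
\mathrm{Re}\,\big(J_0^\top\cdots J_{t-1}^\top x-\nabla(x^\top\mathbf w_t)(\xi)\big)^\top h.
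$$
The vector in parentheses differs from the one in (16) by a degree-$K$ term, whose $L^2$ norm is at most $2^{-K}$ by (9). The Gaussian Poincaré inequality, $\mathrm{Var}\,G(\xi)\le\sigma^2\mathbb E\|\nabla G\|^2$, applied for $x$ and for $\mathrm ix$, now yields
$$
\Delta\le C\sigma(\Delta+2^{-K}).
$$
Choose $c_0$ so that $C\sqrt{c_0}\le1/2$. Then $\Delta\le2^{-K}$.

**Step 5: the bias is almost constant.** Take $x=\theta$ in Step 4, so that $V_t=\partial_sW_t$. Derivatives are bounded, so we may differentiate under the expectation. With a dot denoting $\partial_s$,
$$
\dot g_a=\mathbb EX_aV_t,\qquad\dot\kappa_a=\mathbb E[(D_a-H_a)X_aV_t].
$$
The mean of a polynomial in $\xi$ is its constant term, so $\mathbb E(\mathbf H_aX_a\mathbf v_t)(\xi)=H_aX_a\mathbb E\mathbf v_t(\xi)$. The polynomial parts therefore cancel, leaving
$$
\dot\kappa_a=\mathbb E[(D_a-H_a)X_aR_t+\eta_a].
$$
By (4), (12), and Cauchy–Schwarz,
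$$
|\dot\kappa_a|_{a*}^2\le C\,\mathbb E[q_a+|\eta_a|_{a*}^2],\qquad|\dot g_a|_a^2\le C\,\mathbb E\langle X_aV_t,D_aX_aV_t\rangle.
$$
Apply (15) to the first and Lemma 1 to the second. For every $s\in[0,1]$,
$$
\sum_a\alpha_a|\dot\kappa_a|_{a*}^2\le C4^{-K}r^2,\qquad\sum_a\alpha_a|\dot g_a|_a^2\le Cr^2. \tag{17}
$$

**Step 6: return to gradient descent.** Let $\delta_t=\mu_t(1)-w_t(\theta)$. We prove by induction that $\|\delta_t\|^2\le C_12^{-K}r^2$ for an absolute constant $C_1$. We may assume that this bound is at most $1$, since otherwise Theorem 3 is trivial.

We have $\delta_0=0$. By (11), $\delta_t$ follows the recursion of Lemma 1. The operator $\widetilde H_a$ is the average of $H$ along the segment between the two logit vectors, and the forcing is $\tilde\eta_a=\int_0^1\dot\kappa_a\,ds$. Since $0\preceq\widetilde H_a\preceq I$, the operator is admissible.

Suppose that the bound holds before time $n$, and restrict all sums to $t<n$. Put $v_a=X_a\delta_t$, $\tilde q_a=\langle v_a,\widetilde H_av_a\rangle$, and $S=\sum_a\alpha_a\tilde q_a$. Since $\|v_a\|_\infty\le1$, softmax probabilities change by a factor of at most $e^2$ along the segment. Thus $|v_a|_{\pi_a(1)}^2\le e^2\tilde q_a$.

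The norms in (17) vary with $s$. To compare them, use $\pi_c\le2\pi'_c+2(\sqrt{\pi_c}-\sqrt{\pi'_c})^2$ and center $v_a$ at its $\pi_a(1)$-mean:
$$
|v_a|_{\pi_a(s)}^2\le2|v_a|_{\pi_a(1)}^2+8\big\|\sqrt{\pi_a(s)}-\sqrt{\pi_a(1)}\big\|^2.
$$
Since $\|\partial_s\sqrt{\pi_a}\|=\frac12|\dot g_a|_a$, the second part of (17) implies $\sum_a\alpha_a|v_a|_{\pi_a(s)}^2\le C(S+r^2)$. The first part and Cauchy–Schwarz then give
$$
\sum_a\alpha_a|\langle v_a,\tilde\eta_a\rangle|\le C2^{-K}r(\sqrt S+r),\qquad\sum_a\alpha_a\|\tilde\eta_a\|^2\le C4^{-K}r^2.
$$
By Lemma 1,
$$
\|\delta_n\|^2\le-S+C2^{-K}r(\sqrt S+r)+C4^{-K}r^2\le C_12^{-K}r^2.
$$
We used only $\|\delta_t\|\le1$, so the constants $C$ do not depend on $C_1$. This closes the induction.

**Step 7: the evaluation loss.** Set $s=1$ and fix an evaluation sample. Put $U=XW_T+b$, $g=\mathbb EU$, and $\mathbf g=X\mathbf w_T+b$. Define the event $A$ as in Step 3; the same probability bound applies.

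By Cauchy's estimates, $\lambda_y$ is $C$-Lipschitz for $\|\cdot\|_\infty$ on $\{\|\mathrm{Im}\,u\|_\infty\le1/20\}$. Hence
$$
\mathbb E\big[1_A|\lambda_y(U)-\lambda_y(\mathbf g(\xi))|\big]\le C\sqrt k\,\Delta\le C2^{-K/2}.
$$
Let $A'\supseteq A$ be the event that all entries of $\mathbf g$ are tame. Both $A'$ and the law of $\xi$ are invariant under multiplication of $\xi$ by a unit complex number. On $A'$, the function $\zeta\mapsto\lambda_y(\mathbf g(\zeta\xi))$ is holomorphic for $|\zeta|\le2$. The mean value property gives
$$
\mathbb E[1_{A'}\lambda_y(\mathbf g(\xi))]=\Pr(A')\,\lambda_y(g).
$$
Thus the expected loss of the renormalized learner is within $C2^{-K/2}$ of $\lambda_y(g)$. By Step 6, $\lambda_y(g)$ is within $Cr2^{-K/2}$ of $\lambda_y(Xw_T(\theta)+b)$. Averaging over the evaluation set proves Theorem 3. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* The upper bound follows by applying Theorem 2 to $\hat\theta$ and to a minimizer of $\mathcal L$.

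The lower bound is the standard hypercube argument. Shift $\theta_0$ to zero, let $D=\lfloor r^2\rfloor$, and draw $v$ uniformly from $\{\pm1\}^D$. All training features are zero. The evaluation sample has a uniform feature $e_i$, $i\le D$, and label $v_i$ with probability $(1+\epsilon)/2$, where $\epsilon=\frac15\min\{1,\sqrt{D/l}\}$.

The initialization $v$ has risk at most $\frac12-0.23\epsilon$. Flipping $v_i$ changes the law of the meta-training data by at most $3\epsilon^2l/D$ in KL divergence, and so by at most $1/4$ in total variation. Every meta-learner therefore has expected risk at least $\frac12-\epsilon/8$. The excess is at least $\epsilon/10$. ∎

*Proof of Corollary 2.* Choose $K$ so that the error in Theorem 3 is at most $\epsilon$ on the ball. The loss $1-\mathrm{Re}\,\mathcal G_y(U)$ is a permitted choice for $F$. Let $P$ and $Q$ be the laws of $\theta_0+\xi$ and $\theta^*+\xi$, where $\theta^*$ attains $\mathcal L_r^*$.

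By Markov's inequality, the set $A$ of $\omega$ with risk at most $\mathcal L_r^*+2\epsilon$ has $Q(A)\ge\epsilon/2$. Since $\mathbb E_P(dQ/dP)^2\le e^{r^2/\sigma^2}$, Cauchy–Schwarz gives $P(A)\ge\frac14\epsilon^2e^{-r^2K/c_0}$. Hence $N=(kr/\epsilon)^{O(r^2)}$ draws meet $A$ with probability at least $0.95$.

Estimate the counterterms sequentially, using the earlier estimates in (2) and fresh samples at each step. The vector being averaged has total variance at most $2d\sigma^2$, so polynomially many samples give root-mean-square error $\epsilon'$. Both $\Psi_t$ and centering are nonexpansive in $L^2(P)$. The root-mean-square error in $\gamma_t$ is therefore at most $(t+1)\epsilon'$. Consequently, the expected error in $W_T(\omega)$ is at most $T^2\epsilon'$ for every $\omega$. Since $\mathcal G$ is 2-Lipschitz, taking $\epsilon'=\epsilon/(2T^2)$ changes each risk by at most $\epsilon$.

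Finally, by Hoeffding's inequality and a union bound, selection among the $N$ learners costs at most $2\epsilon$ with probability at least $0.95$. ∎

### A.5 Proof of Theorem 5

**Parameters.** Choose a prime $q$ within a factor of two of $\exp\sqrt{\ln T\ln\ln T}$. Choose $n=2^h$ so that $\epsilon=T/(4n)$ lies in $(q^{-14}/2,q^{-14}]$. Let $\nu$ be minimal with $q^{\nu-1}\ge n$, and let
$$
I=\{0,\dots,\lfloor q/\nu\rfloor-1\}^\nu\subset\mathbb F_q^\nu.
$$
For large $T$, we have $h+1<q$ and $(2\nu)^\nu\le q$. Hence $|I|\ge q^\nu/(2\nu)^\nu\ge n$. Also $q^\nu\le q^2n$. Choose pairwise nonparallel directions $u_\ell\in\mathbb F_q^\nu$, indexed by $\ell\in\{0,1\}^h$.

The parameter space has a code coordinate for each $(i,a)\in\{0,\dots,h\}\times\mathbb F_q^\nu$. For each $\ell$, it has two more basis vectors $f_\ell$ and $o_\ell$.

**The code.** Given a message $M:I\to\{0,1\}^{h+1}$, interpolate each bit $M_i$ by a polynomial $P_i$ over $\mathbb F_q$ with individual degrees below $\lfloor q/\nu\rfloor$. Its total degree is at most $q-2$, so its values sum to zero on every line.

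Put $\eta=q^{25}/\sqrt n\le1$. Let $\theta_M$ have entry $\eta P_i(a)$ at $(i,a)$, reading field elements as $0,\dots,q-1$. Give it entry $\eta$ at each $f_\ell$ and $0$ at each $o_\ell$. Then $\|\theta_M\|\le\eta q^3\sqrt n=q^{28}=:r$.

For $a\in I$, let $\mathbf 1_{a,\ell}$ indicate the coordinates $(i,a+tu_\ell)$ with $t\ne0$ and with either $i=0$ or $\ell_i=1$. For fixed $a$, these sets are disjoint. The integer $N_\ell=\langle\mathbf 1_{a,\ell},\theta_M\rangle/\eta$ lies in $[0,B]$, where $B=q^3$, and
$$
-N_\ell\bmod q=M_0(a)+\sum_{i\ge1}\ell_iM_i(a).
$$
Define $\psi(j)=(-1)^{(-j\bmod q)}$ for integers $0\le j\le B$, and $\psi(j)=0$ otherwise. For $\omega\in\{0,1\}^{h+1}$, let $\chi_\omega(\ell)=(-1)^{\omega_0+\sum_i\ell_i\omega_i}$. Then $\psi(N_\ell)=\chi_{M(a)}(\ell)$.

**The tasks.** Let $c_j=\psi(j+1)-2\psi(j)+\psi(j-1)$. For a task $a\in I$, define *probes* and *decoders* by
$$
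x_\omega=\frac1{\sqrt n}\sum_\ell\chi_\omega(\ell)o_\ell,\qquad x_{\ell,j}=\frac{\mathbf 1_{a,\ell}-jf_\ell-c_jo_\ell}{2B}\quad(-1\le j\le B+1).
$$
All have norm at most one. The task $a$ is uniform on $I$. With probability $1-1/q$, a sample is a uniform probe. Otherwise, choose $(\ell,j)$ uniformly and output $x_{\ell,j}$ with probability $1/3$ and $-x_{\ell,j}/2$ with probability $2/3$.

The probe distribution is symmetric under negation, and the evaluation sample is independent of the training set given the task. Every initialization therefore has risk at least $(1-1/q)/2\ge0.49$.

**Gradient descent decodes.** Let $G$ be the population gradient for task $a$. Then $G(0)=0$. The probes form a signed orthonormal basis of their span, and decoders with distinct $\ell$ have disjoint supports. Hence $\|\mathbb Exx^\top\|\le1/n$, and $G$ is $(1/n)$-Lipschitz.

At $\theta_M$, the probes contribute zero to $G$. The decoder $x_{\ell,j}$ has margin $u=\eta(N_\ell-j)/(2B)\in[-1,1]$. Conditional on $(\ell,j)$, the mean gradient is $\varrho(u)x_{\ell,j}$, where
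$$
\varrho(u)=\tfrac13\big(\phi'(u)-\phi'(-u/2)\big)=\tfrac u4+\tfrac{|u|}{12}.
$$
Extend $\varrho$ to $\mathbb R$ by the last expression. It is positively homogeneous, and its second difference on the integers is $1/6$ at zero and zero elsewhere. Summation by parts gives $\sum_jc_j\varrho(N_\ell-j)=\psi(N_\ell)/6$. Therefore
$$
\langle o_\ell,G(\theta_M)\rangle=-\frac{\eta\,\chi_{M(a)}(\ell)}{24\,qnB^2(B+3)},\qquad-\frac T4\langle x_{M(a)},G(\theta_M)\rangle\ge\frac{\epsilon q^{15}}{25}.
$$

Population gradient descent is nonexpansive and fixes zero, so its iterates from $\theta_M$ have norm at most $r$. They thus stay within $\epsilon r$ of $\theta_M$, and
$$
\big\|w_T-\theta_M+\tfrac T4G(\theta_M)\big\|\le\epsilon^2r\le\epsilon q^{14}.
$$
Since $\langle x_{M(a)},\theta_M\rangle=0$, we conclude that $\langle x_{M(a)},w_T\rangle\ge\epsilon q^{15}/50\ge6$ for large $T$.

**Finite samples.** Each task has $T^{1+o(1)}$ atoms. Let $D$ be the $\ell_1$ distance between the task distribution and the empirical training distribution. Then $\mathbb ED\le\sqrt{T^{1+o(1)}/m}$. The two gradients differ by at most $D$ everywhere. By nonexpansiveness, the final iterates differ by at most $TD/4$ for every initialization.

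Call an episode *good* if its task occurs in no other episode, its evaluation sample is a probe, and $TD/4\le1$. Each episode fails to be good with probability at most $l/|I|+1/q+o(1)=o(1)$. By Markov's inequality, with probability at least $0.9$, all but a $0.003$ fraction are good.

Choose $M$ so that $x_{M(a)}$ is the evaluation sample in every good episode. These episodes have margin at least $5$, so $\widehat{\mathcal L}(\theta_M)\le(1+e^5)^{-1}+0.003\le0.01$.

**The converse.** Let $\xi\sim\mathcal N(0,\sigma^2I)$ be real, and put $R_t=w_t(\theta+\xi)-w_t(\theta)-\xi$. Then $R_{t+1}=(I-A_t)R_t-A_t\xi$, where $0\preceq A_t\preceq\frac1{4m}\sum_jx_jx_j^\top$. Convexity of the square in an eigenbasis of $A_t$ gives $\|R_{t+1}\|^2\le\|R_t\|^2+\xi^\top A_t\xi$. Hence $\mathbb E\|R_T\|^2\le\sigma^2T/4$.

The evaluation loss is $(1/4)$-Lipschitz in the margin. For any $\epsilon_0>0$, the choice $\sigma=\epsilon_0/\sqrt T$ therefore changes its expectation by at most $\epsilon_0/2$. Theorem 1 and Pinsker's inequality give, with probability at least $1-\delta$,
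$$
\sup_{\|\theta\|\le r}|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)|\le\epsilon_0+\sqrt{\frac{r^2T/(2\epsilon_0^2)+\ln(2\sqrt l/\delta)}{2l}}.
$$
Since $r=T^{o(1)}$, this proves the converse. ∎
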